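\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title[Sharp rates for parabolic control with measure data]{Sharp convergence rates in the number of unknowns for parabolic optimal control problems with measure data in time on polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the box-constrained optimal control of the heat equation on a possibly nonconvex Lipschitz polygon. The source contains a term $\sigma\tau$, where $\tau$ is a probability measure in time and $\sigma$ is bounded with values in $L^2(\Omega)$. The control is discretized variationally, and errors are measured in $L^2(0,T;L^2(\Omega))$. We construct time-stepping meshes with $O(N)$ space-time unknowns that depend on no data other than $\tau$. On them, the backward Euler method with linear elements has error $O(\cH N^{-1/2})$, where $\cH$ is an explicit functional of $\tau$ and $N$ lying between $1$ and $C\sqrt{\log N}$. Raising the degree by one in time and in space gives $O(N^{-1/2})$, uniformly in $\tau$.

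If $\tau$ vanishes near the final time, both bounds are sharp in the worst case over $\sigma$. The first cannot be improved by lowest order elements on any prismatic mesh with shape-regular triangles, even an adaptive one with local time steps. In particular, such elements reach the order $N^{-1/2}$ for all $\sigma$ if and only if $\tau$ has a density in $L\sqrt{\log L}$. The second bound is the exact order of the entropy numbers and Kolmogorov widths of the set of optimal states.
\end{abstract}

\maketitle

\emph{Mathematics subject classification}: 49M25, 65M15, 65M50, 65M60, 41A46.

\emph{Key words.} Optimal control problem, measure data, nonconvex polygon, graded meshes, lower error bounds, entropy numbers.

\section{Introduction}

We determine how many unknowns are needed to approximate the solution of the control problem
\begin{equation}\label{cost}
\min_{u\in U_{ad}}\ \frac12\|y-y_d\|_{L^2(Q)}^2+\frac\Lambda2\|u\|_{L^2(Q)}^2 ,
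\end{equation}
in which the state $y$ solves
\begin{equation}\label{state}
\partial_ty-\Delta y=\sigma\tau+u\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,1),\qquad y(0^-)=y_0 .
\end{equation}
Here $\Omega\subset\mathbb R^2$ is a bounded Lipschitz polygon, not necessarily convex, $Q=\Omega\times(0,1)$, $\Lambda>0$, and
\[
U_{ad}=\{u\in L^2(Q):u_a\le u\le u_b\text{ a.e.}\}
\]
with real numbers $u_a<u_b$. The data are $y_d\in L^2(Q)$, $y_0\in H^1_0(\Omega)$, a Borel probability measure $\tau$ on $[0,1)$, and a bounded Borel function $\sigma:[0,1]\to L^2(\Omega)$, called the amplitude. A general final time is reduced to $T=1$ by parabolic scaling. The sign and the total variation of a general measure can be moved into $\sigma$. An initial value that is only in $L^2(\Omega)$ is covered as an atom of the source at $t=0$.

Sources of this form describe instantaneous releases. They also occur as multipliers of state constraints \cite{MRV} and as impulse controls \cite{GL}. To compare the known $L^2(Q)$ error bounds, let $N$ be the total number of space-time elements. On convex domains, quasi-uniform meshes with $k\simeq h^2$ give the order $h+k^{1/2}\simeq N^{-1/4}$; see Gong \cite{Gong} for the equation and Shakya and Sinha \cite{SS} for the control problem. Our starting point is the work of Shakya \cite{Shakya} on polygons with a re-entrant angle $\omega$. It gives the order $h^s$ for $k\simeq h^{2s}$ and $1/2<s<\pi/\omega$. This is $N^{-s/(2+2s)}$, which is worse than $N^{-1/5}$ on an L-shaped domain. By contrast, smooth solutions are approximated with order $h^2+k\simeq N^{-1/2}$. The experiments in \cite{Shakya} indicate that local refinement helps, but leave open how much of the loss can be recovered.

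The theory of adaptive time stepping does not answer this question. Actis, Morin and Schneider \cite{AMS} show that Besov regularity of order $s_1$ in time and $s_2$ in space yields the exponent $(1/s_1+2/s_2)^{-1}$. For piecewise constants in time they need $s_1<1$, and the natural spatial regularity of \eqref{state} is $s_2=1$, so this exponent stays below $1/3$. Feischl, Henr\'iquez and Niederkofler \cite{FHN} prove rate optimality of adaptive time steps. Feischl, Gr\"a{\ss}le and Niederkofler \cite{FGN} present an instance optimal space-time algorithm. These two works require sources that are at least piecewise $H^1$ in time, and they compare an algorithm with the best mesh without identifying the best rate. Grading in time towards a single initial singularity is classical \cite{SchS}, but a measure may be singular on a dense set.

We show that the corners cost nothing and that the measure costs at most a factor $\sqrt{\log N}$, which we identify. For $M=2^L$ let $\cD_L$ be the partition of $[0,1)$ into $M$ equal half-open intervals, and put
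\begin{equation}\label{defH}
\cH_M(\tau)=\sum_{I\in\cD_L}\tau(I)\sqrt{\log\bigl(e+M\tau(I)\bigr)} .
\end{equation}
Clearly $1\le\cH_M(\tau)\le\sqrt{\log(e+M)}$. Our results are the following.

\begin{enumerate}
\item For every $\tau$ there is an explicit mesh with $O(M)$ time steps and $O(M^2)$ elements on which the backward Euler method with linear elements approximates the state, the control and the co-state with error $O(\cH_M(\tau)/M)$. With linear polynomials in time and quadratic elements, and a similar mesh, the error is $O(1/M)$ uniformly in $\tau$ (Theorem \ref{upper}).

\item Suppose that $\tau$ vanishes near $t=1$. In the worst case over continuous amplitudes of norm at most one, no lowest order approximation on $O(M^2)$ prisms with shape-regular bases has a state error below $c\,\cH_M(\tau)/M$. The prisms may depend on the solution and may use local time steps (Theorem \ref{lower}). Hence lowest order elements attain $N^{-1/2}$ for all amplitudes exactly when $\tau$ has a density in $L\sqrt{\log L}$ (Corollary \ref{exact}).

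\item Under the same hypothesis, the set of optimal states for these amplitudes has entropy numbers and Kolmogorov widths of exact order $N^{-1/2}$, whatever $\tau$ is. Thus no linear space of dimension $N$ and no encoding by $N$ bits improves on the order of the quadratic method (Theorem \ref{entropy} and Corollary \ref{widths}).
\end{enumerate}

The lower bounds cannot hold uniformly without a condition near $t=1$, since mass released just before the final time has little effect in $L^2(Q)$. Unlike \cite{Shakya}, we do not use piecewise constant controls but the variational discretization of Hinze \cite{Hinze}. We count unknowns rather than arithmetic operations, and integrals of the data are taken to be exact.

Several known ideas enter the proofs. The stability argument for changing meshes under the condition $h^2\le ck$ is that of Eriksson and Johnson \cite{EJ}; see also \cite{MV} for the duality argument in $L^2(Q)$. Bisection driven by a measure goes back to Birman and Solomyak \cite{BS}. Our refinement rule uses a maximal function of the measure, and the related estimates are in the spirit of Fefferman and Stein \cite{FS} and Stein \cite{Stein}. The third result has an elliptic analogue in the critical eigenvalue estimates of Rozenblum and Shargorodsky \cite{RS}, whose order does not depend on the dimension of the measure.

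Section 2 fixes the notation and collects properties of the continuous problem. The meshes and the scheme are constructed in Section 3. Section 4 proves the error estimates and Section 5 the lower bounds. Section 6 contains examples.

\section{Notation and wellposedness}

Let $H=L^2(\Omega)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $V=H^1_0(\Omega)$, with $a(v,w)=(\nabla v,\nabla w)$ and $\|v\|_V^2=a(v,v)$. The norms of $L^2(Q)$ and $L^2(I;H)$ are written $\|\cdot\|_Q$ and $\|\cdot\|_I$, and $\|\sigma\|_\infty=\sup_t\|\sigma(t)\|$. The Dirichlet Laplacian $A=-\Delta$ has eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$ and real orthonormal eigenfunctions $e_i$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $\Omega$ and $\Lambda$.

A dyadic interval of level $j$ is a member of $\cD_j$. For a dyadic interval $J$ we set
\[
J^+=J+|J|,\qquad \widetilde J=J\cup(J-|J|).
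\]
Measures on $[0,1)$ are extended by zero to $\mathbb R$.

Let $\mu$ be an $H$-valued measure on $[0,1)$ with finite variation $|\mu|$, and let $y_0\in H$. The transposition solution of $\partial_ty+Ay=\mu$, $y(0^-)=y_0$, is
\begin{equation}\label{duhamel}
y(t)=e^{-tA}y_0+\int_{[0,t]}e^{-(t-s)A}\,d\mu(s).
\end{equation}
Its left limit $y(t^-)$ is obtained by integrating over $[0,t)$. Since $\int_0^\infty\|e^{-tA}v\|_V^2\,dt=\frac12\|v\|^2$, Minkowski's inequality gives
\begin{equation}\label{energy}
\sup_t\|y(t)\|+\|y\|_{L^2(0,1;V)}\le2\bigl(\|y_0\|+|\mu|([0,1))\bigr).
\end{equation}
Let $I=[t',t'')$ and let $w$ be a polynomial in $t$ with coefficients in $V$. Integration by parts for $e^{-(t-s)A}v$ and Fubini's theorem yield
\begin{equation}\label{localid}
(y(t''^-),w(t''))-(y(t'^-),w(t'))+\int_I\{a(y,w)-(y,\partial_tw)\}\,dt=\int_I(w,d\mu).
\end{equation}

For $y_0=0$ we denote the function \eqref{duhamel} by $z[\sigma]$ if $\mu=\sigma\tau$, and by $Sf$ if $\mu=f\,dt$. We shall use the standard estimate
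\begin{equation}\label{maxreg}
\|\partial_tSf\|_Q^2+\|ASf\|_Q^2\le\|f\|_Q^2 ,
\end{equation}
which does not require convexity of $\Omega$. The reduced cost functional is continuous and strongly convex, so \eqref{cost}--\eqref{state} has a unique solution. Together with the co-state $\phi$, it is characterized by
\begin{equation}\label{optsys}
y=e^{-tA}y_0+z[\sigma]+Su,\qquad \phi=S^*(y-y_d),\qquad u=P_{[u_a,u_b]}(-\phi/\Lambda),
\end{equation}
where $P_{[u_a,u_b]}$ is the pointwise projection. We write $y_\sigma$ and $u_\sigma$ when the dependence on $\sigma$ matters. The following perturbation argument is standard.

\begin{lemma}\label{perturb}
For $l=1,2$ let $S_l$ be a bounded operator on $L^2(Q)$ and let $z_l\in L^2(Q)$. Let $u_l$ solve \eqref{cost} with the state map $u\mapsto z_l+S_lu$. Put $y_l=z_l+S_lu_l$ and $\phi_l=S_l^*(y_l-y_d)$. Then
\[
\|u_1-u_2\|_Q+\|y_1-y_2\|_Q+\|\phi_1-\phi_2\|_Q\le C\bigl\{\|z_1-z_2\|_Q+\|S_1-S_2\|(\|u_1\|_Q+\|y_1-y_d\|_Q)\bigr\},
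\]
where $C$ depends only on $\Lambda$ and on a bound for $\|S_2\|$.
\end{lemma}

\begin{proof}
Put $g_1=z_2-z_1+(S_2-S_1)u_1$ and $g_2=S_2^*g_1+(S_2-S_1)^*(y_1-y_d)$. Then
\[
y_2-y_1=S_2(u_2-u_1)+g_1,\qquad \phi_2-\phi_1=S_2^*S_2(u_2-u_1)+g_2 .
\]
Adding the two variational inequalities gives
\[
\Lambda\|u_1-u_2\|_Q^2\le(\phi_2-\phi_1,u_1-u_2)_Q\le(g_2,u_1-u_2)_Q .
\]
This bounds $u_1-u_2$, and the two identities bound the other differences.
\end{proof}

\begin{lemma}\label{Hlemma}
The sequence $\cH_M(\tau)$ is nondecreasing in $M=2^L$. It is bounded if and only if $\tau=f\,dt$ with $f\in L\sqrt{\log L}$, that is, $\int_0^1f\sqrt{\log(e+f)}\,dt<\infty$.
\end{lemma}

\begin{proof}
The function $\Psi(x)=x\sqrt{\log(e+x)}$ is convex and superlinear on $[0,\infty)$. The functions $f_L=\sum_{I\in\cD_L}M\tau(I)\mathbf 1_I$ form a martingale, and $\cH_M(\tau)=\int_0^1\Psi(f_L)\,dt$. Jensen's inequality gives the monotonicity, and also $\cH_M(f\,dt)\le\int_0^1\Psi(f)\,dt$. Conversely, if $\cH_M(\tau)$ is bounded, then $(f_L)$ is uniformly integrable. It therefore converges in $L^1$ and almost everywhere to a density $f$ of $\tau$, and $\Psi(f)\in L^1$ by Fatou's lemma.
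\end{proof}

\section{Finite element discretization}

We use degree $p\in\{1,2\}$ in space and degree $p-1$ in time, and we set $\nu=(p+1)/2$.

The corners enter only through the following elliptic result \cite{BKP,BNZ}. For $0<h\le1$ there is a conforming triangulation of $\Omega$, graded towards the vertices, with at most $Ch^{-2}$ triangles and all angles at least $\theta_\Omega>0$, such that the Ritz projection $R$ onto its Lagrange subspace of $V$ of degree $p$ satisfies
\[
\|(1-R)A^{-1}f\|_V\le Ch^{l}\|f\|_{H^{l-1}(\Omega)},\qquad l=1,\dots,p .
\]
(A grading that is sufficient for $l=2$ is also sufficient for $l=1$.) Duality gives $\|v-Rv\|\le Ch\|v-Rv\|_V$. For $0<k\le1$ let $V(k)$ be this space with $h=c\sqrt k$. Recall that $D(A^{1/2})=V$. If $c$ is fixed small enough, then $V(k)$ has at most $C/k$ triangles and
\begin{equation}\label{ritz}
\|v-Rv\|\le\tfrac14\sqrt k\,\|v\|_V\quad(v\in V),\qquad \|v-Rv\|\le C\|(kA)^\nu v\|\quad(v\in D(A^\nu)).
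\end{equation}

The time partition is generated by $M=2^L$ and a measure $m$ on $[0,1)$ with
\begin{equation}\label{monitor}
m\ge dt,\qquad m([0,1))\le2 .
\end{equation}
Call a dyadic interval $I$ \emph{marked} if
\begin{equation}\label{mark}
M^2|I|^{p+1}\,m(\widetilde J)>|J|^p\quad\text{for some dyadic interval }J\supseteq I .
\end{equation}
Start from $[0,1)$ and bisect marked intervals until none is left. A marked interval has length greater than $M^{-2}/2$, so the process stops. Denote the resulting intervals by $I_n=[t_{n-1},t_n)$, $1\le n\le n_*$, and their lengths by $k_n$. On $I_n$ we use the space $V_n=V(k_n)$. The total number of space-time elements satisfies $N\le C\sum_nk_n^{-1}$.

\begin{lemma}\label{count}
We have $k_n\le1/M$, $n_*\le CM$ and
\begin{equation}\label{growth}
m([t_n-r,t_n))\le4M^{-2}k_n^{-p-1}r^p\qquad\text{for all }r\ge k_n .
\end{equation}
Moreover,
\[
N\le CM^2\sum_{I\in\cD_L}m(I)\log\bigl(e+Mm(I)\bigr)\quad\text{if }p=1,\qquad\qquad N\le CM^2\quad\text{if }p=2 .
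\]
\end{lemma}

\begin{proof}
The interval $I_n$ is not marked. Taking $J=I_n$ and using $m\ge dt$ gives $k_n\le1/M$. For $k_n\le r\le1$ take $J\supseteq I_n$ with $r\le|J|<2r$. Then $[t_n-r,t_n)\subset\widetilde J$, and \eqref{growth} follows. For $r>1$ take $J=[0,1)$.

Let $q_j$ be the number of marked intervals of level $j$. Then
\[
n_*\le1+\sum_jq_j,\qquad \sum_nk_n^{-1}\le1+4\sum_j2^jq_j .
\]

\emph{The case $p=1$.} For $j\le L$ we use $q_j\le2^j$. Let $j=L+i$ with $i\ge1$, and let $m_i$ be the restriction of $m$ to the union of those $I\in\cD_L$ with $Mm(I)>2^{i-2}$. Every marked interval of level $j$ lies in a dyadic $J$ with $|J|\ge2^{-i}/M$ and $m(\widetilde J)>4^i|J|$. The interval $\widetilde J$ meets at most $2\max(1,M|J|)\le2^{i+1}M|J|$ members of $\cD_L$. Hence $(m-m_i)(\widetilde J)\le4^i|J|/2$, and so
\[
|\widetilde J|\le4^{1-i}m_i(\widetilde J).
\]
A finite family of intervals has a subfamily with the same union that covers no point more than twice. Applying this to the intervals $\widetilde J$ gives
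\[
2^{-L-i}q_{L+i}\le8\cdot4^{-i}\,m_i([0,1)).
\]
Consequently $\sum_{i\ge1}q_{L+i}\le16M$ and
\[
\sum_{i\ge1}2^{L+i}q_{L+i}\le8M^2\sum_{i\ge1}m_i([0,1))\le CM^2\sum_{I\in\cD_L}m(I)\log(e+Mm(I)).
\]
The last sum is at least one, so both bounds follow.

\emph{The case $p=2$.} An interval that is marked for $p=2$ is marked for $p=1$, so again $n_*\le CM$. Put $\beta_J=M^2|J|\,m(\widetilde J)$. Then \eqref{mark} reads $(|J|/|I|)^3<\beta_J$, and therefore
\[
\sum_j2^jq_j\le\sum_{\beta_J>1}\ \sum_{i\ge0:\,8^i<\beta_J}\frac{4^i}{|J|}\le\frac43\sum_{\beta_J>1}\frac{\beta_J^{2/3}}{|J|}
=\frac43M^2\int\sum_{\beta_J>1,\ \widetilde J\ni s}\beta_J^{-1/3}\,dm(s).
\]
Fix $s$ and let $J_j\in\cD_j$ contain $s$. The intervals in the last sum belong to the two sequences $(J_j)$ and $(J_j^+)$. Along each sequence the sets $\widetilde J$ decrease, so $\beta_J$ is at least halved from one level to the next. The inner sum is thus at most $2/(1-2^{-1/3})$.
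\end{proof}

Let $X$ be the space of functions whose restriction to each $I_n$ is a polynomial of degree at most $p-1$ with coefficients in $V_n$. Then $\dim X\le CN$. For $w\in X$ put $w(1)=0$ and $[w]_n=w(t_n)-w(t_n^-)$, and define
\[
B(v,w)=\sum_{n=1}^{n_*}\int_{I_n}\{a(v,w)-(v,\partial_tw)\}\,dt-\sum_{n=1}^{n_*}(v(t_n^-),[w]_n).
\]
The discontinuous Galerkin approximation $Y\in X$ of \eqref{duhamel} is given by
\begin{equation}\label{scheme}
B(Y,w)=(y_0,w(0))+\int_{[0,1)}(w,d\mu)\qquad\forall w\in X .
\end{equation}
For $p=1$ this is the backward Euler scheme
\[
(Y^n-Y^{n-1},w)+k_n\,a(Y^n,w)=(\mu(I_n),w)\quad\forall w\in V_n,\qquad Y^0=y_0 .
\]
Summing \eqref{localid} over $n$ shows that $B(y-Y,w)=0$ for all $w\in X$.

Let $P_n$ and $R_n$ be the $L^2$ and Ritz projections onto $V_n$. Define $A_n:V_n\to V_n$ by $(A_nv,w)=a(v,w)$ for $w\in V_n$. The next lemma follows \cite{EJ}. It needs neither nested spaces nor a bound on the ratio of neighbouring steps.

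\begin{lemma}\label{dual}
For $g\in L^2(Q)$ there is a unique $Z\in X$ with $B(v,Z)=(v,g)_Q$ for all $v\in X$, and
\[
\sum_n\bigl\{\|\partial_tZ\|_{I_n}^2+\|A_nZ\|_{I_n}^2+k_n^{-1}\|[Z]_n\|^2\bigr\}\le C\|g\|_Q^2 .
\]
In particular, \eqref{scheme} is uniquely solvable.
\end{lemma}

\begin{proof}
Since $X$ has finite dimension, it suffices to prove the estimate. On $I_n$ the equation reads
\begin{equation}\label{duallocal}
\int_{I_n}(v,A_nZ-\partial_tZ)\,dt-(v(t_n^-),[Z]_n)=\int_{I_n}(v,g)\,dt .
\end{equation}
Take $v=A_nZ$. As $(A_nZ(t_n^-),R_n[Z]_n)=a(Z(t_n^-),[Z]_n)$, we obtain
\begin{multline*}
\|A_nZ\|_{I_n}^2+\tfrac12\|[Z]_n\|_V^2+\tfrac12\|Z(t_{n-1})\|_V^2-\tfrac12\|Z(t_n)\|_V^2\\
=\int_{I_n}(A_nZ,g)\,dt+\bigl(A_nZ(t_n^-),(1-R_n)[Z]_n\bigr).
\end{multline*}
Polynomials of degree at most one satisfy $\sqrt{k_n}\|v(t_n^-)\|\le2\|v\|_{I_n}$. By \eqref{ritz}, the last term is therefore at most $\frac14\|A_nZ\|_{I_n}^2+\frac14\|[Z]_n\|_V^2$. Young's inequality and summation give
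\begin{equation}\label{dual1}
\sum_n\bigl\{\|A_nZ\|_{I_n}^2+\|[Z]_n\|_V^2\bigr\}\le2\|g\|_Q^2 .
\end{equation}
The choices $v=(t_n-t)\partial_tZ$ and $v=P_n[Z]_n$ in \eqref{duallocal} yield
\[
\|\partial_tZ\|_{I_n}\le2\|g-A_nZ\|_{I_n},\qquad k_n^{-1/2}\|P_n[Z]_n\|\le\|g-A_nZ+\partial_tZ\|_{I_n}.
\]
Finally, $\|(1-P_n)[Z]_n\|\le\frac14\sqrt{k_n}\|[Z]_n\|_V$ by \eqref{ritz}. The assertion now follows from \eqref{dual1}.
\end{proof}

The discrete control problem is \eqref{cost}, posed over all of $U_{ad}$, with the state given by \eqref{scheme} for $\mu=\sigma\tau+u\,dt$. It has a unique solution $(Y,U)$. With the discrete co-state $\Phi\in X$ we have
\begin{equation}\label{discopt}
B(v,\Phi)=(v,Y-y_d)_Q\quad\forall v\in X,\qquad U=P_{[u_a,u_b]}(-\Phi/\Lambda).
\end{equation}
Thus the control requires no additional unknowns.

\section{A priori error estimates}

We first bound the error of the state equation by quantities attached to single time steps. Write $\psi_n(\lambda)=\min(1,k_n\lambda)$.

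\begin{lemma}\label{local}
The solutions of \eqref{duhamel} and \eqref{scheme} satisfy
\[
\|y-Y\|_Q^2\le C\sum_nk_n\eta_n^2,\qquad \eta_n=\|\psi_n(A)^\nu y(t_{n-1}^-)\|+|\mu|(I_n).
\]
\end{lemma}

\begin{proof}
Let $v\in X$ and apply Lemma \ref{dual} with $g=Y-v$. Then
\[
\|Y-v\|_Q^2=B(y-v,Z)=\sum_n\int_{I_n}\{(R_ny-v,A_nZ)-(y-v,\partial_tZ)\}\,dt-\sum_n((y-v)(t_n^-),[Z]_n).
\]
The Cauchy--Schwarz inequality and the triangle inequality give
\begin{equation}\label{quasi}
\|y-Y\|_Q^2\le C\sum_n\Bigl\{k_n\sup_{I_n}\|y-v\|^2+\|(1-R_n)y\|_{I_n}^2\Bigr\}.
\end{equation}

Fix $n$ and split $y(t_{n-1}^-)=w_1+w_2$, where $w_1$ is the spectral component with $k_n\lambda_i\le1$. Both $\|(k_nA)^\nu w_1\|$ and $\|w_2\|+|\mu|(I_n)$ are at most $\eta_n$. With $s=t-t_{n-1}$, write $y=e^{-sA}w_1+\chi$ on $I_n$. By \eqref{energy}, applied on $I_n$,
\[
\sup_{I_n}\|\chi\|+\|\chi\|_{L^2(I_n;V)}\le2\eta_n .
\]
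Apply the first estimate in \eqref{ritz} to $\chi$ and the second to $e^{-sA}w_1$. This gives $\|(1-R_n)y\|_{I_n}\le C\sqrt{k_n}\,\eta_n$.

Let $w(s)=w_1$ if $p=1$ and $w(s)=(1-sA)w_1$ if $p=2$, and choose $v=R_nw$ on $I_n$. Since $\nu\le p$ and $k_n\lambda_i\le1$ on the spectrum of $w_1$,
\[
\|e^{-sA}w_1-w(s)\|\le\|(k_nA)^pw_1\|\le\eta_n,\qquad \|(1-R_n)w(s)\|\le C\|(k_nA)^\nu w_1\|\le C\eta_n .
\]
Hence $\sup_{I_n}\|y-v\|\le C\eta_n$. Inserting both bounds in \eqref{quasi} completes the proof.
\end{proof}

The next lemma is the reason for the rule \eqref{mark}. On our mesh, sources that are square integrable with respect to $m$ are approximated as well as $L^2(Q)$ sources are with $M$ uniform steps.

\begin{lemma}\label{weighted}
Let $y_0\in V$ and $\mu=\gamma m'$, where $0\le m'\le m$ and $\gamma\in L^2(m';H)$. Then
\[
\|y-Y\|_Q^2\le\frac C{M^2}\Bigl(\|y_0\|_V^2+\int\|\gamma\|^2\,dm'\Bigr).
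\]
\end{lemma}

\begin{proof}
We estimate the sum in Lemma \ref{local}, and by linearity we may treat $y_0$ and $\mu$ separately. Since $\psi_n(\lambda)\le2(1-e^{-k_n\lambda})$, a telescoping sum gives
\begin{equation}\label{tele}
\sum_{n:\,t_{n-1}\ge s}\psi_n(\lambda)e^{-\lambda(t_{n-1}-s)}\le2\qquad(s\ge0,\ \lambda>0).
\end{equation}
If $\mu=0$, we use $k_n\psi_n(\lambda)^{p+1}\le M^{-2}\lambda\psi_n(\lambda)$ and \eqref{tele} with $s=0$. This gives $\sum_nk_n\eta_n^2\le2M^{-2}\|y_0\|_V^2$.

Now let $y_0=0$. By \eqref{growth} with $r=k_n$,
\[
\sum_nk_n|\mu|(I_n)^2\le\sum_nk_nm(I_n)\int_{I_n}\|\gamma\|^2\,dm'\le4M^{-2}\int\|\gamma\|^2\,dm' .
\]
Again by \eqref{growth}, for every $\lambda>0$,
\begin{align*}
\int_{[0,t_{n-1})}e^{-\lambda(t_{n-1}-s)}\,dm(s)&=\int_0^\infty\lambda e^{-\lambda r}\,m([t_{n-1}-r,t_{n-1}))\,dr\\
&\le\frac4{M^2k_n}\int_0^\infty\lambda e^{-\lambda r}\Bigl(1+\frac r{k_n}\Bigr)^pdr\le\frac C{M^2k_n\psi_n(\lambda)^p}.
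\end{align*}
Put $\gamma_i=(\gamma,e_i)$. The Cauchy--Schwarz inequality in \eqref{duhamel} now shows that
\[
k_n\psi_n(\lambda_i)^{p+1}\,(y(t_{n-1}^-),e_i)^2\le\frac C{M^2}\int_{[0,t_{n-1})}\psi_n(\lambda_i)e^{-\lambda_i(t_{n-1}-s)}\gamma_i(s)^2\,dm'(s).
\]
Sum over $n$ with the help of \eqref{tele}, and then over $i$. Since $2\nu=p+1$, this bounds the remaining part of $\sum_nk_n\eta_n^2$.
\end{proof}

It remains to choose $m$. For $I\in\cD_L$ put $\ell_I=\log(e+M\tau(I))$, and define
\[
\rho=\frac1{\cH_M(\tau)\sqrt{\ell_I}}\quad\text{on }I .
\]
As $\rho\le1$, both $\rho\tau+dt$ and $\tau+dt$ satisfy \eqref{monitor}.

\begin{theorem}\label{upper}
Let $\tau$ be any Borel probability measure on $[0,1)$ and let $M=2^L$. Let $(y,u,\phi)$ and $(Y,U,\Phi)$ be the continuous and discrete optimal triples, and put
\[
\mathcal E=\|y-Y\|_Q+\|u-U\|_Q+\|\phi-\Phi\|_Q,\qquad \mathcal K=\|y_0\|_V+\|y_d\|_Q+|u_a|+|u_b| .
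\]
In each of the following cases the number of time steps is at most $CM$.
\begin{itemize}
\item[(a)] If $p=1$ and $m=\rho\tau+dt$, then
\[
N\le CM^2,\qquad \mathcal E\le CM^{-1}\bigl(\cH_M(\tau)\|\sigma\|_\infty+\mathcal K\bigr).
\]
\item[(b)] If $p=1$ and $m=\tau+dt$, then
\[
N\le CM^2\log(e+M),\qquad \mathcal E\le CM^{-1}\bigl(\|\sigma\|_\infty+\mathcal K\bigr).
\]
\item[(c)] If $p=2$ and $m=\tau+dt$, then
\[
N\le CM^2,\qquad \mathcal E\le CM^{-1}\bigl(\|\sigma\|_\infty+\mathcal K\bigr).
\]
\end{itemize}
The constant $C$ depends only on $\Omega$ and $\Lambda$.
\end{theorem}

\begin{proof}
The number of time steps, and the bounds for $N$ in (b) and (c), follow directly from Lemma \ref{count}. In case (a) we have $\log(e+Mm(I))\le\log(e+1+M\tau(I))\le2\ell_I$. Hence
\[
\sum_{I\in\cD_L}m(I)\log(e+Mm(I))\le\frac2{\cH_M(\tau)}\sum_I\tau(I)\sqrt{\ell_I}+\frac2M\sum_I\ell_I\le2+2\log(e+1),
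\]
by \eqref{defH} and the concavity of the logarithm. So $N\le CM^2$ in this case too.

Let $S_Xf$ be the discrete counterpart of $Sf$, and let $z_X$ be that of $z=e^{-tA}y_0+z[\sigma]$. Lemma \ref{weighted} with $m'=dt$ gives $\|S-S_X\|\le C/M$. In cases (b) and (c) we take $m'=\tau$ and $\gamma=\sigma$, and obtain
\[
\|z-z_X\|_Q\le CM^{-1}(\|y_0\|_V+\|\sigma\|_\infty).
\]
In case (a) we take $m'=\rho\tau$ and $\gamma=\sigma/\rho$. Then
\[
\int\|\gamma\|^2\,dm'\le\|\sigma\|_\infty^2\int\rho^{-1}\,d\tau=\cH_M(\tau)^2\|\sigma\|_\infty^2 ,
\]
so the same bound holds with $\cH_M(\tau)\|\sigma\|_\infty$ in place of $\|\sigma\|_\infty$. Finally, \eqref{energy} gives $\|u\|_Q+\|y-y_d\|_Q\le C(\|\sigma\|_\infty+\mathcal K)$. Lemma \ref{perturb} now yields the estimates for $\mathcal E$.
\end{proof}

Part (b) shows in particular that the backward Euler method keeps its full first order in the number of time steps, for every measure and without a logarithmic factor.

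\section{Lower error bounds}

In this section $y_0,y_d,u_a,u_b$ are arbitrary but fixed, and we assume that
\begin{equation}\label{support}
\tau([0,T_0])=1\quad\text{for some }T_0<1 .
\end{equation}
Fix $0<\theta\le\theta_\Omega$. Let $\Sigma_N$ be the set of all functions $v$ with the following property: up to a null set, $Q$ is the disjoint union of at most $N$ prisms $K\times I$, on each of which $v$ is constant in $t$ and affine in $x$. Here $I$ is any interval and $K$ is any triangle with all angles at least $\theta$. We require no continuity, no conformity and no common time partition. Put
\[
E_N(y)=\inf_{v\in\Sigma_N}\|y-v\|_Q .
\]

The amplitudes constructed below are right-continuous step functions $\zeta$, extended by zero. The averages $\varepsilon^{-1}\int_t^{t+\varepsilon}\zeta\,ds$ are continuous, have no larger norm, and converge pointwise to $\zeta$ as $\varepsilon\to0$. By \eqref{energy} and Lemma \ref{perturb}, the corresponding optimal states converge in $L^2(Q)$. So the lower bounds for step functions carry over to continuous amplitudes, at the cost of halving the constant.

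Let $\cB_j=\{i:2^j\le\lambda_i<2^{j+1}\}$ and $d_j=\#\cB_j$. Weyl's law and its pointwise form, due to Carleman \cite{Carleman}, state that
\[
\frac{\#\{i:\lambda_i<\lambda\}}\lambda\to\frac{|\Omega|}{4\pi},\qquad \frac1\lambda\sum_{\lambda_i<\lambda}e_i(x)^2\to\frac1{4\pi}\quad(x\in\Omega)
\]
as $\lambda\to\infty$. By Egorov's theorem there are $j_*$ and a compact set $\Omega_0\subset\Omega$ of positive measure such that
\begin{equation}\label{weyl}
c2^j\le d_j\le C2^j,\qquad \frac1{d_j}\sum_{i\in\cB_j}e_i(x)^2\ge c\qquad(x\in\Omega_0,\ j\ge j_*).
\end{equation}
We let $j_0\ge j_*$ be an integer so large that
\begin{equation}\label{j0}
T_0+2^{1-j_0}\le1,\qquad 2^{-j_0/2}<\dist(\Omega_0,\partial\Omega),\qquad \sum_{j\ge j_0}\frac2{d_j}\le\frac14 .
\end{equation}
Then $J^+\subset[0,1)$ whenever $J$ has level at least $j_0$ and $\tau(J)>0$.

We begin with a stopping time construction of Calder\'on--Zygmund type. It selects the scales on which $\tau$ concentrates.

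\begin{lemma}\label{stopping}
Let $L\ge j_0$ and $M=2^L$. There are a family $\cF$ of dyadic intervals, of positive $\tau$-measure and with levels in $[j_0,L]$, and a function $\alpha\ge0$, constant on the members of $\cD_L$, with the following properties.
\begin{itemize}
\item[(i)] $\alpha^2\sum_{J\in\cF}\mathbf 1_J\le1$.
\item[(ii)] If $J\in\cF$, then $J^+\notin\cF$.
\item[(iii)] Put $b_J=\int_J\alpha\,d\tau$, $\Theta=\max_{J\in\cF}\frac{b_J}{|J|}\mathbf 1_{J^+}$ and $\overline\Theta=\int_0^1\Theta\,dt$. Then
\[
8\,\overline\Theta\ge\max\bigl\{1,\ (j_0+3)^{-1/2}\,\cH_M(\tau)\bigr\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\cS_0=\{J\in\cD_{j_0}:\tau(J)>0\}$. For $l\ge1$ let $\cS_l$ consist of the maximal intervals among the dyadic $J$ of level at most $L$ with $\tau(J)>2^{j_0}4^l|J|$. These have level greater than $j_0$. Every $J\in\cS_l$ satisfies $\tau(J)\le2\cdot2^{j_0}4^l|J|$, by maximality if $l\ge1$ and trivially if $l=0$. Each member of $\cS_{l+1}$ lies in a member of $\cS_l$, and those inside a given $J\in\cS_l$ have total length at most $\tau(J)/(2^{j_0}4^{l+1})\le|J|/2$. The sets $J\setminus\bigcup\cS_{l+1}$, for $J\in\cS_l$ and $l\ge0$, are therefore pairwise disjoint and have measure at least $|J|/2$. With $\cS=\bigcup_l\cS_l$ we conclude that
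\begin{equation}\label{sparse}
\sum_{J\in\cS,\ J\subset O}|J|\le2|O|\qquad\text{for every measurable }O\subset\mathbb R .
\end{equation}

Let $\kappa=\sum_{J\in\cS}\mathbf 1_J$. Put $\alpha=\kappa^{-1/2}$ where $\kappa>0$, and $\alpha=0$ elsewhere. Then (i) holds for every subfamily of $\cS$. If $I\in\cD_L$ and $\tau(I)>0$, then $\kappa\ge1$ on $I$, and $I$ lies in no member of $\cS_\kappa$. Thus $M\tau(I)\le2^{j_0}4^\kappa$, and so $\ell_I\le(j_0+3)\kappa$. It follows that
\[
\sum_{J\in\cS}b_J=\int\sqrt\kappa\,d\tau\ge\max\bigl\{1,(j_0+3)^{-1/2}\cH_M(\tau)\bigr\}.
\]
Split $\cS$ into two classes according to the parity of the integer $\inf J/|J|$. Let $\cF$ be a class that carries at least half of this sum. Then (ii) holds.

For $\beta>0$, the set $\{\Theta>\beta\}$ is the union of the intervals $J^+$ with $J\in\cF$ and $b_J>\beta|J|$. The maximal ones among them, say $G_1,G_2,\dots$, are disjoint, and every such $J$ lies in $\bigcup_i\widetilde G_i$. By \eqref{sparse},
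\[
\sum_{J\in\cF,\ b_J>\beta|J|}|J|\le4\,|\{\Theta>\beta\}| .
\]
Integration over $\beta$ gives $\sum_{J\in\cF}b_J\le4\overline\Theta$, which proves (iii).
\end{proof}

The following theorem shows that Theorem \ref{upper}(a) is sharp for each measure satisfying \eqref{support}, and even in every neighbourhood of every amplitude.

\begin{theorem}\label{lower}
Assume \eqref{support} and let $C_*>0$. For every $M=2^L$, every bounded Borel amplitude $\sigma_0$ and every $r>0$ there is $\zeta\in C([0,1];H)$ with $\|\zeta\|_\infty\le1$ such that
\[
E_N(y_{\sigma_0+r\zeta})\ge c\,r\,\frac{\cH_M(\tau)}M\qquad\text{for all }N\le C_*M^2 .
\]
The constant $c>0$ depends only on $\Omega,\Lambda,T_0,\theta$ and $C_*$.
\end{theorem}

\begin{proof}
It suffices to prove this for $L\ge j_0$ and for one value $C_*=c_0(\Omega,\theta)>0$. The general case follows on replacing $M$ by $bM$, with a fixed large power of two $b$, and using Lemma \ref{Hlemma}. The constants in Steps 1--4 do not depend on $j_0$, which is fixed in Step 5. We use the notation of Lemma \ref{stopping}.

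\emph{Step 1: two difference operators.} The function $\Theta$ has a constant value $\Theta_I$ on each $I\in\cD_L$. Divide every $I$ with $\Theta_I\ge\overline\Theta/2$ into $\lceil(\Theta_I/\overline\Theta)^{1/2}\rceil$ equal half-open intervals. Let $\mathcal G$ be the family of all these intervals. On each $G\in\mathcal G$,
\begin{equation}\label{Gsize}
|G|\le\frac1M,\qquad \frac{\overline\Theta}{4M^2}\le|G|^2\,\Theta\le\frac{\overline\Theta}{M^2}.
\end{equation}
Let $Q_0=\Omega_0\times\bigcup\mathcal G$, and let $W$ be the measure on $Q_0$ with density $|G|^{-2}$ on $\Omega_0\times G$. Then
\begin{equation}\label{Wtotal}
W(Q_0)=|\Omega_0|\sum_{G\in\mathcal G}|G|^{-1}\ge\frac{|\Omega_0|M^2}{\overline\Theta}\int_{\{\Theta\ge\overline\Theta/2\}}\Theta\,dt\ge\tfrac12|\Omega_0|M^2 .
\end{equation}
For $t\in G$ let $t^*$ be the point of $G$ at distance $|G|/2$ from $t$. On $\Omega_0\times G$ define
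\[
D_1f(x,t)=f(x,t)-f(x,t^*),\qquad D_2f(x,t)=f(x,t)-\frac1{2\pi}\int_{|\xi|=1}f\bigl(x+|G|^{1/2}\xi,t\bigr)\,ds(\xi).
\]
The circles lie in $\Omega$ by \eqref{j0}. Write $\|Df\|^2=\|D_1f\|^2_{L^2(Q_0)}+\|D_2f\|^2_{L^2(Q_0)}$. The mean value formula for the Helmholtz equation gives
\[
D_2e_i=\bigl(1-\mathsf J_0(\sqrt{\lambda_i|G|})\bigr)e_i\quad\text{on }\Omega_0\times G,
\]
where $\mathsf J_0$ is the Bessel function. We have $0\le1-\mathsf J_0(s)\le s^2/4$ for all real $s$, and $1-\mathsf J_0(s)\ge s^2/5$ for $s^2\le2$. Minkowski's inequality and \eqref{maxreg} now show that
\begin{equation}\label{Dbounds}
\|Df\|\le3\|f\|_Q,\qquad \|DSf\|\le CM^{-1}\|f\|_Q\qquad(f\in L^2(Q)).
\end{equation}

\emph{Step 2: every $v\in\Sigma_N$ is annihilated by $D_1$ or $D_2$ on most of $Q_0$.} Let $\varrho\ge1$. Consider a prism $K\times I$ of $v$ and an interval $G\in\mathcal G$ with $|G\cap I|>0$. There are three cases.
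\begin{itemize}
\item If $G\subset\overline I$, then $D_1v=0$ almost everywhere on $(K\cap\Omega_0)\times G$.
\item If $\diam K>\varrho|G|^{1/2}$, then $D_2v=0$ on $(K\cap\Omega_0)\times(I\cap G)$, except within distance $|G|^{1/2}$ of $\partial K$. This strip has area at most $3|G|^{1/2}\diam K\le C_\theta|K|/\varrho$.
\item Otherwise $G$ contains an endpoint of $I$ in its interior and $|K|\le\varrho^2|G|$. This happens for at most two intervals $G$ per prism, and then $W((K\cap\Omega_0)\times G)\le\varrho^2$.
\end{itemize}
At almost every time the strips have total area at most $C_\theta|\Omega|/\varrho$. Hence
\[
W\bigl(\{D_1v\ne0\text{ and }D_2v\ne0\}\bigr)\le\frac{C_\theta|\Omega|}{\varrho\,|\Omega_0|}\,W(Q_0)+2\varrho^2N .
\]
Choose first $\varrho$ large and then $c_0$ small. By \eqref{Wtotal},
\begin{equation}\label{badv}
W\bigl(\{D_1v\ne0\text{ and }D_2v\ne0\}\bigr)\le\tfrac14W(Q_0)\qquad\text{for all }v\in\Sigma_N,\ N\le c_0M^2 .
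\end{equation}

\emph{Step 3: a random amplitude.} Let $g_i$ be independent standard normal variables, and let $F_j$ be the union of the intervals of level $j$ in $\cF$. Put
\[
\xi_j=\frac1{\sqrt{2d_j}}\sum_{i\in\cB_j}g_ie_i,\qquad \zeta=\alpha\sum_{j=j_0}^L\mathbf 1_{F_j}\,\xi_j .
\]
Chebyshev's inequality gives $\mathbb P(\|\xi_j\|>1)\le2/d_j$. The $\xi_j$ are orthogonal in $H$. So Lemma \ref{stopping}(i) and \eqref{j0} imply that $\|\zeta\|_\infty\le1$ with probability at least $3/4$. By \eqref{duhamel},
\[
z[\zeta]=\sum_{j=j_0}^L\frac1{\sqrt{2d_j}}\sum_{i\in\cB_j}g_i\,w_i(t)\,e_i(x),\qquad w_i(t)=\int_{F_j\cap[0,t]}e^{-\lambda_i(t-s)}\alpha(s)\,d\tau(s)\quad(i\in\cB_j).
\]

Fix $G\in\mathcal G$. Choose $J\in\cF$ with $G\subset J^+$ and $\Theta=b_J/|J|$ on $G$. Let $j$ be its level and let $i\in\cB_j$, so that $1\le\lambda_i|J|<2$. On $J^+$ we have $w_i\ge e^{-4}b_J$. Moreover $w_i'=-\lambda_iw_i$ there, because $J^+\cap F_j=\emptyset$ by Lemma \ref{stopping}(ii). Since also $\lambda_i|G|\le2$, we obtain
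\[
|D_l(w_ie_i)(x,t)|\ge\tfrac15e^{-4}\,|G|\,\Theta(t)\,|e_i(x)|\qquad\text{on }\Omega_0\times G,\quad l=1,2 .
\]

Let $f=y_{\sigma_0}+rz[\zeta]$. For almost every $(x,t)\in\Omega_0\times G$, the variable $D_lf(x,t)$ is normal. By \eqref{weyl} and the last inequality, its standard deviation is at least $c_1r|G|\Theta(t)$. Whatever its mean, a normal variable with standard deviation $s$ lies in $[-s/16,s/16]$ with probability at most $1/16$. The set
\[
\mathcal N=\Bigl\{(x,t)\in Q_0:\ \min_{l=1,2}|D_lf(x,t)|\le\tfrac1{16}c_1r|G|\Theta(t)\Bigr\}
\]
therefore satisfies $\mathbb E\,W(\mathcal N)\le W(Q_0)/8$. By Markov's inequality, $W(\mathcal N)\le W(Q_0)/4$ with probability at least $1/2$. We fix a realization for which this holds and $\|\zeta\|_\infty\le1$.

\emph{Step 4: the lower bound for $f$.} Let $v\in\Sigma_N$ with $N\le c_0M^2$. By \eqref{badv}, there is a subset of $Q_0\setminus\mathcal N$ of $W$-measure at least $W(Q_0)/2$ on which $D_1v=0$ or $D_2v=0$. On this set \eqref{Gsize} gives
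\[
|D_1(f-v)|^2+|D_2(f-v)|^2\ge cr^2|G|^2\Theta^2\ge cr^2\,\overline\Theta^{\,2}M^{-4}|G|^{-2}.
\]
Integrating and using \eqref{Wtotal}, we find $\|D(f-v)\|\ge c_2r\overline\Theta/M$.

\emph{Step 5: the response of the control.} Let $\sigma=\sigma_0+r\zeta$. By \eqref{optsys}, $y_\sigma=f+S(u_\sigma-u_{\sigma_0})$. The function $\zeta$ contains only eigenfunctions with $\lambda_i\ge2^{j_0}$, so $\|z[\zeta]\|_Q\le2^{-j_0/2}$ by Minkowski's inequality. Lemma \ref{perturb} gives $\|u_\sigma-u_{\sigma_0}\|_Q\le Cr2^{-j_0/2}$. With \eqref{Dbounds} we conclude that
\[
3\|y_\sigma-v\|_Q\ge\|D(y_\sigma-v)\|\ge\frac rM\bigl(c_2\overline\Theta-C2^{-j_0/2}\bigr).
\]
Now fix $j_0$ so large that, in addition to \eqref{j0}, $C2^{-j_0/2}\le c_2/16$. Since $\overline\Theta\ge1/8$, the right-hand side is at least $c_2r\overline\Theta/(2M)$. Lemma \ref{stopping}(iii) completes the proof.
\end{proof}

\begin{corollary}\label{exact}
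Assume \eqref{support}.
\begin{itemize}
\item[(a)] For all sufficiently large $N$, and $M=2^L$ with $M^2\le N<4M^2$,
\[
c\,\frac{\cH_M(\tau)}{\sqrt N}\le\sup\bigl\{E_N(y_\sigma):\sigma\in C([0,1];H),\ \|\sigma\|_\infty\le1\bigr\}\le C\,\frac{\cH_M(\tau)}{\sqrt N}.
\]
The constants depend only on $\Omega,\Lambda,\theta,T_0$ and $\mathcal K$.
\item[(b)] If $\tau$ has a density in $L\sqrt{\log L}$, then $E_N(y_\sigma)=O(N^{-1/2})$ for every $\sigma\in C([0,1];H)$. Otherwise $\limsup_{N\to\infty}\sqrt N\,E_N(y_\sigma)=\infty$ for all $\sigma$ in a dense $G_\delta$ subset of $C([0,1];H)$.
\end{itemize}
\end{corollary}

\begin{proof}
The lower bound in (a) is Theorem \ref{lower} with $\sigma_0=0$, $r=1$ and $C_*=4$. For the upper bound, apply Theorem \ref{upper}(a) with $M/b$ in place of $M$. Here $b$ is a fixed power of two, so large that the discrete state belongs to $\Sigma_N$. Then use Lemma \ref{Hlemma}. The first assertion of (b) follows in the same way.

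If $\tau$ has no such density, then $\cH_M(\tau)\to\infty$ by Lemma \ref{Hlemma}. The sets
\[
\{\sigma\in C([0,1];H):E_N(y_\sigma)\le jN^{-1/2}\text{ for all }N\ge j\},\qquad j\in\mathbb N,
\]
are closed by Lemma \ref{perturb} and contain no ball by Theorem \ref{lower}. Baire's theorem gives the second assertion.
\end{proof}

We finally show that the order in Theorem \ref{upper}(c) is best possible, with no restriction to finite elements. Let
\[
\mathcal Y=\{y_\sigma:\sigma\in C([0,1];H),\ \|\sigma\|_\infty\le1\}\subset L^2(Q).
\]
The entropy number $\varepsilon_N(\mathcal Y)$ is the infimum of all $\varepsilon$ for which $2^N$ balls of radius $\varepsilon$ cover $\mathcal Y$. The Kolmogorov width $\mathsf d_N(\mathcal Y)$ is the infimum of $\sup_{y\in\mathcal Y}\dist(y,X')$ over all subspaces $X'\subset L^2(Q)$ of dimension at most $N$.

\begin{theorem}\label{entropy}
Assume \eqref{support}. Then $\varepsilon_N(\mathcal Y)\ge cN^{-1/2}$ for all $N\ge1$, where $c>0$ depends only on $\Omega,\Lambda$ and $T_0$.
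\end{theorem}

\begin{proof}
By \eqref{optsys},
\[
z[\sigma]=y_\sigma-e^{-tA}y_0-SP_{[u_a,u_b]}\bigl(-\Lambda^{-1}S^*(y_\sigma-y_d)\bigr).
\]
The right-hand side is a Lipschitz function of $y_\sigma$ on $L^2(Q)$. So it suffices to prove the bound for the set of all $z[\sigma]$, where $\sigma$ is a right-continuous step function with $\|\sigma\|_\infty\le1$.

Fix $j_0$ as in \eqref{j0} and let $0<\delta\le4^{-j_0}/8$. Call a dyadic interval $J$ \emph{heavy} if $\tau(J)|J|>\delta$. The heavy intervals form a finite tree with root $[0,1)$. Their non-heavy children $I$ partition $[0,1)$ and satisfy $\tau(I)\le\delta/|I|$. Hence
\[
1\le4\delta\sum_{J\text{ heavy}}|J|^{-1}.
\]
The levels below $j_0$ contribute at most $4^{j_0}\le1/(8\delta)$ to the sum. So the heavy intervals of level at least $j_0$ contribute at least $1/(8\delta)$.

From the latter, select a shortest interval $J$, remove all $J'$ for which $J'\cup J'^+$ meets $J\cup J^+$, and repeat. Each selection removes at most three intervals of each length $|J'|\ge|J|$, and the sum of $|J'|^{-1}$ over these is at most $6/|J|$. We obtain a family $\mathcal P$ of heavy intervals such that the sets $J\cup J^+\subset[0,1)$ are disjoint and $\sum_{J\in\mathcal P}|J|^{-1}\ge1/(48\delta)$. Let $j(J)$ be the level of $J$. By \eqref{weyl}, the index set
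\[
\mathcal I=\{(J,i):J\in\mathcal P,\ i\in\cB_{j(J)}\}
\]
has $d\ge c/\delta$ elements. We choose $\delta=c_3/N$, with $c_3\le4^{-j_0}/8$ so small that $d\ge N$.

For $\beta\in[-1,1]^{\mathcal I}$ the amplitude
\[
\sigma_\beta=\sum_{(J,i)\in\mathcal I}\beta_{J,i}\,d_{j(J)}^{-1/2}\,\mathbf 1_J\,e_i
\]
satisfies $\|\sigma_\beta\|_\infty\le1$. Let $\Gamma\beta\in\mathbb R^{\mathcal I}$ be the vector of coefficients of $z[\sigma_\beta]$ with respect to the orthonormal system $\{|J|^{-1/2}\mathbf 1_{J^+}e_i\}_{(J,i)\in\mathcal I}$. The coefficient with index $(J,i)$ depends only on $\beta_{J,i}$ and on those $\beta_{J',i}$ for which $J'$ lies to the left of $J$. Thus the matrix $\Gamma$ is triangular. By \eqref{duhamel} and \eqref{weyl}, its diagonal entries are at least
\[
e^{-4}\,\tau(J)\,|J|^{1/2}d_{j(J)}^{-1/2}\ge c\,\tau(J)|J|\ge c\delta .
\]
So $\Gamma([-1,1]^{\mathcal I})$ has volume at least $(c\delta)^d$.

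A Euclidean ball of radius $\varepsilon$ in $\mathbb R^d$ has volume at most $(C\varepsilon/\sqrt d)^d$. If $2^N\le2^d$ balls of radius $\varepsilon$ in $L^2(Q)$ cover all $z[\sigma_\beta]$, then their projections cover $\Gamma([-1,1]^{\mathcal I})$. Comparing volumes gives $\varepsilon\ge c\delta\sqrt d\ge cN^{-1/2}$.
\end{proof}

\begin{corollary}\label{widths}
Assume \eqref{support}. Then $\varepsilon_N(\mathcal Y)$ and $\mathsf d_N(\mathcal Y)$ both lie between $cN^{-1/2}$ and $CN^{-1/2}$ for all $N\ge1$. The constants depend only on $\Omega,\Lambda,T_0$ and $\mathcal K$.
\end{corollary}

\begin{proof}
The set $\mathcal Y$ is bounded, and the spaces $X$ in Theorem \ref{upper}(c) do not depend on $\sigma$. Hence $\mathsf d_{n-1}(\mathcal Y)\le Cn^{-1/2}$ for $n\ge1$, and $\mathcal Y$ is precompact. Carl's inequality (\cite{Carl}, \cite[Chapter 15]{LGM}) states that for every $s>0$
\[
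\max_{1\le n\le n'}n^s\varepsilon_n(\mathcal Y)\le C_s\max_{1\le n\le n'}n^s\,\mathsf d_{n-1}(\mathcal Y).
\]
With $s=1/2$ it gives $\varepsilon_N(\mathcal Y)\le CN^{-1/2}$. With $s=1$ and $n'=bN$, $b\in\mathbb N$, it gives, together with Theorem \ref{entropy},
\[
c\sqrt{bN}\le C\max\bigl\{\sqrt N,\ bN\,\mathsf d_N(\mathcal Y)\bigr\}.
\]
A sufficiently large fixed $b$ yields $\mathsf d_N(\mathcal Y)\ge cN^{-1/2}$.
\end{proof}

\section{Examples}

We evaluate the worst-case order of Corollary \ref{exact}(a) for some measures satisfying \eqref{support}. In all cases the method of Theorem \ref{upper}(a) attains this order, and the method of Theorem \ref{upper}(c) has order $N^{-1/2}$.

\begin{example}
Suppose that, for some $0\le\beta<1$ and all $M=2^L$, a fixed set of positive $\tau$-measure meets at most $CM^\beta$ intervals of $\cD_L$. Those among them with $\tau(I)\le M^{-(1+\beta)/2}$ have a total mass that tends to zero. Hence $\cH_M(\tau)\simeq\sqrt{\log M}$, and the sharp order for lowest order elements is
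\[
\sqrt{\frac{\log N}N}.
\]
This covers a rescaled middle-thirds Cantor measure and every measure with an atom. In particular it covers $\tau=\delta_{1/2}$, the Dirac measure in the experiments of \cite{Shakya}, and initial values in $L^2(\Omega)$.
\end{example}

\begin{example}
Let $\tau$ have density $c_\beta\,t^{-1}(\log1/t)^{-1-\beta}$ on $(0,1/2)$, where $\beta>0$. For $1\le j<L$ the interval $[2^{-j-1},2^{-j})$ contributes an amount comparable to $j^{-1/2-\beta}$ to \eqref{defH}. The interval $[0,1/M)$ contributes an amount comparable to $L^{1/2-\beta}$. The sharp orders are therefore
\[
\frac{(\log N)^{1/2-\beta}}{\sqrt N}\quad(\beta<\tfrac12),\qquad \frac{\log\log N}{\sqrt N}\quad(\beta=\tfrac12),\qquad \frac1{\sqrt N}\quad(\beta>\tfrac12).
\]
\end{example}

\begin{example}
For $p=1$, grading in time alone does not suffice. Take $\tau=\delta_{1/2}$, and approximate $z[\sigma]$ by piecewise constants on $n_*$ steps with values in one space $V_h$ of dimension $d$, chosen independently of $\sigma$. For $\sigma=e_1$ the error is at least $c/n_*$. Next let $s=\min(1/2,1/\lambda_{d+1})$. There is a unit vector $\sigma\in\operatorname{span}\{e_1,\dots,e_{d+1}\}$ such that the mean of $z[\sigma]$ over $(1/2,1/2+s)$ is orthogonal to $V_h$. This mean has norm at least $e^{-1}$, so the error is at least $e^{-1}\sqrt s\ge cd^{-1/2}$. The larger of the two errors is at least $c(n_*d)^{-1/3}$. Thus the spatial mesh must change in time if the order of Theorem \ref{upper}(a) is to be reached.
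\end{example}

\end{document}
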